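# The Transaction Complexity of Read/Write Locks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transaction reduction treats acquiring a lock as a right mover and releasing it as a left mover. We ask how few transactions are possible when the lock is itself built from loads and stores. We consider deterministic locks for $n$ threads, in which each thread enters once and waits by blocking on a choice of single-register tests.

Five transactions per thread suffice for every $n$, already with Lipton's static movers. The price is their length: for $5\le t\le\log n$, the best lock with $t$ transactions per thread takes $t\cdot n^{\Theta(1/t)}$ steps per thread, averaged over the threads and up to constant factors. The lower bound holds even for dynamic movers that predict the future exactly. Without right movers, $\Omega(\log n)$ transactions per thread are necessary, however long they are.

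We also show that Laarman's stubborn movers, as printed, can lose invariant violations. Our dynamic movers are therefore defined by the commutation properties that his were meant to certify.

## 1 Introduction

Transaction reduction (TR) [11] merges consecutive steps of a thread into one. A transaction consists of right movers, one commit, and then left movers. Laarman [9] uses stubborn sets to recognize movers state by state. His method has two advantages: it is dynamic, unlike static TR, and it exploits right-commutativity, unlike stubborn set partial-order reduction (POR).

The standard example of a transaction is

$$\texttt{lock(m); cs; unlock(m);}$$

This example assumes that the lock is a primitive. The largest benchmark of [9], Peterson's algorithm, implements a lock from plain variables instead. There, dynamic movers add little: they leave 0.4% of the states, against 0.5% for static movers. Other classical locks also fall apart into many transactions. In the bakery algorithm [10], every load of the ticket of a thread that has not yet arrived is a non-mover. A tournament lock [12] has non-movers on each of its $\log n$ levels.

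*Is this a defect of these algorithms, of the mover analysis, or of mutual exclusion itself?* Read/write locks need $\Omega(\log n)$ remote memory references per thread [2], so one might expect as many transactions. This expectation is wrong. For deterministic locks with blocking waits and one entry per thread, we contribute:

1. A lock with five static transactions per thread. More generally, we obtain $6d-1$ transactions with $O(d\,n^{3/d})$ amortized steps per thread (Theorem 1).
2. A lower bound of $t\,n^{1/(2t)}/7$ amortized steps for $t$ transactions per thread. It holds for every analysis, static or dynamic, whose movers really commute (Theorem 2).
3. A lower bound of $\frac12\log n!$ transactions in total when no right movers are used (Theorem 3).

The two advantages thus differ sharply on this problem (Section 5). Right-commutativity lowers the optimum from $\Theta(\log n)$ to a constant, whereas dynamic prediction can only change the constants in the trade-off. Our measure is the length of paths in the reduced system, not its number of states. The proofs are in Appendix A.

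## 2 Preliminaries

**Register programs.** A program has $n\ge2$ threads with finite control-flow graphs, and finitely many registers with initial values. Local data are part of a thread's location. An action is a *store* $r:=v$, a *test* $r=v$, or *local*. A test is enabled only when $r$ holds $v$. We say that such a store or test *carries* $v$.

Each non-final location offers one store, one local action, or a set of tests. The last kind is a *wait*. A load is a wait with one test per value. A wait may mention several registers, like a guarded choice in Promela, but each action accesses at most one. It stands for a polling loop whose failed probes are not modeled.

We write $\sigma w$ for the state reached from $\sigma$ by the action sequence $w$. An equation between such states asserts that both sides exist. A path is *remote* for a thread if it contains none of that thread's actions. Logarithms are binary.

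**Definition 1 (Lock).** In a *lock*, each thread begins with a local action and takes a local action $\mathit{cs}$ exactly once before finishing. It is *active* from its first step until it finishes. Every execution is finite, and in every reachable state:

- **K1** at most one $\mathit{cs}$ action is enabled;
- **K2** if some thread is active, some active thread has an enabled action;
- **K3** each thread has at most one enabled action.

An execution is *complete* if all threads finish.

**Definition 2 (Movers).** Let $\alpha$ be enabled in a reachable state $\sigma$.

- $\alpha$ *moves right* at $\sigma$ if $\sigma\alpha w=\sigma w\alpha$ for every remote path $w$ from $\sigma\alpha$.
- $\alpha$ *moves left* at $\sigma$ if $\sigma\alpha w=\sigma w\alpha$ for every remote path $w$ from $\sigma$.

An *analysis* declares some pairs $(\sigma,\alpha)$ of the first kind right movers, and some of the second kind left movers.

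**Transaction reduction.** Given an analysis, a *transaction* runs one thread through declared right movers and then through one more step, the *commit*. It continues while the next step is a declared left mover. It also ends when the thread finishes. The paths of the *reduced transaction system* (RTS) are the sequences of transactions from the initial state.

A lock has *$s$ steps* if every execution has at most $ns$ steps. It has *$t$ transactions* under an analysis if every RTS path has at most $nt$ transactions.

Lipton's *static* analysis ignores the state. Its right movers right-commute with all actions of other threads. Its left movers left-commute with all of them and cannot block. We let it treat $\mathit{cs}$, which represents the client's access, as a non-mover. The lower bounds allow $\mathit{cs}$ to move.

**Stubborn movers.** Equations (3) and (4) of [9] do not imply Definition 2. Consider these programs, with all registers initially 0:

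```
A:  x:=1; x:=0                            ||  skip; wait {x=1 → error}
B:  y:=1; wait {x=0 → end | x=1 → error}  ||  wait {y=1}; x:=1
```

Both can reach the location `error`. In the initial state of A, the set $\{x{:=}1,\ x{:=}0,\ x{=}1\}$ makes $x:=1$ a right mover by Eq. (4). The set $\{\mathit{skip},\ x{=}1\}$ does the same for $\mathit{skip}$. So the two stores are merged, the second thread blocks in its pre-phase, and the error is lost.

In B, the test $x=0$ left-commutes vacuously with $x:=1$. After $y:=1$, the set $\{y{:=}1,\ x{=}0\}$ therefore satisfies Eq. (3). The load may join the post-phase, and the error is lost again. Hence Theorem 4 of [9] fails for the printed definitions. We have not examined their implementation.

Stubborn sets can still certify Definition 2. Let $B$ contain no remote action enabled in a state $\rho$, and let it contain a necessary enabling set for each of its remote actions. No remote path from $\rho$ meets $B$, since its first action in $B$ would need an earlier one. If $\rho=\sigma\alpha$ and $\alpha$ right-commutes with the remote actions outside $B$, then $\alpha$ moves right. If $\rho=\sigma$, and $\alpha$ left-commutes with these actions and none of them can disable it, then $\alpha$ moves left.

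## 3 Locks with Few Transactions

We first show how one transaction can write many registers, and then build the lock.

### 3.1 Atomic announcements

Call a register a *bit* if only the value 1 is ever stored to it. The following actions are static movers.

| Action on a bit $b$ | Condition | Mover |
|---|---|---|
| test $b=1$ | none | right |
| store $b:=1$ | no thread tests $b=1$ | right |
| store $b:=1$ | no thread tests $b=0$ | left |

The second row holds because the test $b=0$ cannot follow the store.

Represent a flag by two bits, *shut* and *seen*. To raise many flags, a thread sets all their *shut* bits and then all their *seen* bits. This is one transaction, with room for a commit in the middle. A flag is queried by

$$\textbf{wait}\ \{\,\mathit{seen}=1\to\text{yes}\ \mid\ \mathit{shut}=0\to\text{no}\,\}.$$

The query blocks while the flag is half raised. Only the answer "no" needs a commit, so a search that stops at its first "no" is also one transaction.

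### 3.2 The epoch lock

Algorithm 1 describes a *node* with $\Delta\ge2$ ports $0,\dots,\Delta-1$. Each port is used by one thread at a time. A call of Acquire with the subsequent Release is a *passage*. Let $\mathrm{arc}(p,j)=\{p-1,\dots,p-j\}$ modulo $\Delta$, for $0\le j<\Delta$.

The registers $\mathit{next}[p]$ and $\mathit{over}[0]$ are initially 1. All other registers are bits, initially 0.

**Algorithm 1.** A node. The variables `e0, e, M, q, j` are local.

```
proc Acquire(p)
 1  e0 := next[p];  e := e0
 2  loop
 3     for all (q,j) with p ∈ arc(q,j):  shut[e,q,j] := 1
 4     wait { seal[e]=1 → e := e+1  |  seal[e]=0 → exit loop }
 5  for f = e0..e and all (q,j) with p ∈ arc(q,j):  seen[f,q,j] := 1
 6  if e > e0:  Publish(e-1, p, ghost)
 7  wait { over[e-1]=1 };  seal[e] := 1
 8  Publish(e, p, member)
 9  next[p] := e+1
10  M := ∅;  q := p
11  repeat  wait { link[e,q,q',b]=1, for any q' and b }
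            if b = member:  add q to M
            q := q'
    until q = p
12  for all q ∈ M with q < p:  wait { done[e,q]=1 }

proc Release(p)
13  done[e,p] := 1;  if p = max M:  over[e] := 1

proc Publish(f, p, b)
14  j := Δ-1
15  while j > 0:
       wait { seen[f,p,j]=1 → j := j-1  |  shut[f,p,j]=0 → exit loop }
16  link[f, p, (p-j-1) mod Δ, b] := 1
```

A passage *visits* the epochs $e_0,\dots,e$ and becomes a *member* of the last, which it found unsealed. Lines 2–5 announce it in all these epochs in one transaction. After sealing the epoch, each member searches for its nearest announced neighbor and publishes a link to it. Following the links reveals all members without another commit. The members then enter in port order.

A latecomer also leaves flags in epochs that are already sealed, where it is a *ghost*. Searching past each ghost would cost a commit, so ghosts publish links too. One ghost link per passage suffices, because epoch $e+1$ cannot be sealed before epoch $e$ is over.

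**Lemma 1.** Suppose that each port is used by one thread at a time.

(a) If Publish$(e,p,b)$ reaches Line 16 with value $j$, then port $p-j-1$ has visited $e$, and $\mathrm{arc}(p,j)$ contains no member of $e$.

(b) Line 11 makes at most $\Delta$ iterations. On exit, $M$ is the set of ports of the members of $e$.

Arrange nodes in a tree with $d$ levels and $\Delta=\lceil n^{1/d}\rceil$. Each thread has its own port on the bottom level, and each other port belongs to a child node. A thread acquires the nodes on its path bottom-up, takes $\mathit{cs}$, and releases them top-down. Bottom ports are used once, so there we set $e_0=1$ and omit both accesses to $\mathit{next}$.

**Theorem 1.** For every $d\ge1$, this tree is a lock with $O(d\,n^{3/d})$ steps. Under the static analysis, every thread has at most $6d-1$ transactions on every RTS path. In particular, $d=1$ gives five transactions.

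## 4 Lower Bounds

We identify steps that no analysis can merge, and then force many of them.

### 4.1 Races

Let $\alpha$ be enabled in $\sigma$ and carry $v$ on $r$. A *rival* is a remote path from $\sigma$ whose last action carries another value on $r$. We call $\alpha$ *contested* at $\sigma$ if it has a rival. It is a *race* if some rival is also executable from $\sigma\alpha$.

A step of an execution is *exposed* if it is contested in some state between its thread's previous step and itself.

**Lemma 2.** A contested action does not move left. A race moves neither left nor right.

Races depend on the state, and the RTS omits most states. The next lemma nevertheless lets us work with arbitrary interleavings.

**Lemma 3.** If a complete execution has $T$ races, then under every analysis some RTS path has at least $T$ transactions. If it has $T$ exposed steps, the same holds under every analysis that declares no right movers.

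### 4.2 Encoding permutations

Following Fan and Lynch [6], we construct an execution $E_\pi$ for each ordering $\pi$ of the threads. The threads before $k$ in $\pi$ are its *seniors*, and those after it are its *juniors*.

Time proceeds in rounds, with at most one step per thread in each. A round begins with its tests and local actions. Its stores follow, register by register. For each register, the *hidden* stores come first, from junior to senior, and then the *effective* ones.

We schedule the threads in the order $\pi$. Let $\tau_0$ be the round after the previous step of thread $k$, or 1 initially. Its next step is determined as follows.

- **S1** A local action is taken in round $\tau_0$.
- **S2** At a wait, $k$ takes a *trusted* test as soon as there is one. Ties are broken by a fixed order of actions.
- **S3** A store $r:=v$ is hidden if some senior stores another value to $r$ in a round $\ge\tau_0$. It is taken in the first round $\ge\tau_0$ in which a senior stores to $r$.
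- **S4** Otherwise the store is effective. It is taken in the first round $\tau\ge\tau_0$ such that no senior tests $r$ for another value in a round after $\tau$.

The *history* of $r$ for $k$ in round $\tau$ is the initial value, followed by the effective stores to $r$ made before round $\tau$ by $k$ and its seniors. The test $r=v$ is trusted if the longest suffix of this history with value $v$ contains the initial value, a store of $k$, or a store of a senior that took $\mathit{cs}$ before round $\tau$.

Trust handles stores of equal values. A junior may store a value early that a senior will store later. This need not be a race, so we cannot afford to encode it. Trust keeps other seniors from reacting to the early store.

**Lemma 4.** $E_\pi$ is a complete execution, whose $\mathit{cs}$ steps occur in distinct rounds in the order $\pi$. Moreover, let $k$ be a thread, and cut $E_\pi$ at a round boundary or next to a hidden store of $k$. Then the remaining steps of the seniors of $k$ are executable from the cut.

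The *reporting round* of a store is its $\tau_0$. For any other step, it is the round in which the step is taken.

**Lemma 5.** The steps of $E_\pi$ can be labeled with $0,\mathsf H,\mathsf W,\mathsf X$ so that:

(a) steps labeled $\mathsf H$ or $\mathsf X$ are races, and $\mathsf W$ occurs as often as $\mathsf X$;

(b) every step with a nonzero label is contested at the start of its reporting round;

(c) the labels, ordered by reporting round and thread identifier, determine $\pi$. Before reading a label, the decoder knows its step and the state at the start of that round. The decoder also recognizes the end of the word.

Counting these words in two ways gives the lower bounds.

**Theorem 2.** If a lock has $s$ steps and, under some analysis, $t$ transactions, where $1\le t\le s$, then
$$s\ \ge\ \tfrac17\,t\,n^{1/(2t)}.$$

**Theorem 3.** For every lock and every analysis that declares no right movers, some RTS path has at least $\frac12\log n!$ transactions.

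## 5 Comparison between Static and Dynamic TR

**Corollary 1.** For integers $5\le t\le\log n$, the least number of steps of a lock with $t$ transactions is $\Omega(t\,n^{1/(2t)})$ and $O(t\,n^{30/t})$. Both bounds hold for the static analysis and for the analysis that declares all movers of Definition 2.

The theorems give the following optimal numbers of transactions. Here $C$ is a sufficiently large constant, and $c>1$ and $\varepsilon>0$ are fixed.

| Steps allowed | Static movers | All dynamic movers | No right movers |
|---|---|---|---|
| $C\log n$ | $\Theta(\log n)$ | $\Theta(\log n)$ | $\Theta(\log n)$ |
| $(\log n)^c$ | $\Theta(\log n/\log\log n)$ | $\Theta(\log n/\log\log n)$ | $\Theta(\log n)$ |
| $n^\varepsilon$ | $\Theta(1)$ | $\Theta(1)$ | $\Theta(\log n)$ |
| unlimited | at most 5 | at most 5 | $\Theta(\log n)$ |

**Prediction.** A better analysis may greatly help a given program. If the lock can be chosen, however, exact knowledge of the future improves no entry of the table asymptotically.

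**Right-commutativity.** The last column describes reductions that only give priority to a thread's next step and skip the state before it. The gain over that column comes from right movers, including the *shut* stores. These disable remote tests, so a symmetric notion of independence must count them as conflicts.

## 6 Related Work

Movers are due to Lipton [11]. The dynamic transactions that we study come from Günther et al. [7] and Laarman [9]. Herbreteau et al. [8] show that near-optimal stateful POR is hard. Enea et al. [5] show that movers cannot justify all sound atomic blocks. These works reduce a given program, whereas we optimize over all programs for a task. Our lower bounds do not cover blocks justified without movers, or reduction combined with abstraction [4].

Hiding stores and encoding the order of entry is the method of Fan and Lynch [6]. Attiya, Hendler and Woelfel extended it to remote memory references [2]. Those measures also charge for uncontested accesses, such as the first load of a register that will never change again. Such accesses are free here, so these bounds do not directly give Theorem 3.

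The closest result is the trade-off $f(\log(r/f)+1)=\Omega(\log n)$ between fences $f$ and remote references $r$ when stores can be reordered [3]. Theorem 2 has the same shape and a similar final count, and wide tournament trees appear there too. However, fences are placed by the program, while a dynamic transaction boundary depends on the global state. Also, the bakery lock has constantly many fences but linearly many races, so Theorem 1 needs a different lock.

Algorithm 1 borrows several familiar ideas. The pair *shut*/*seen* resembles the *choosing* flag of the bakery lock [10]. Searching over monotone bits is used in max registers [1], and tournament trees go back to [12].

## 7 Conclusion

A deterministic read/write lock with blocking waits and one entry per thread can be reduced to five transactions per thread. A constant number requires both right movers and polynomially many steps, even with perfect dynamic information.

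We leave open the least possible constant. We also do not know whether a constant is possible when each wait mentions one register, or when the lock must be reused forever in bounded memory.

## A Correctness Proofs

### A.1 The epoch lock

Consider a node whose ports are each used by one thread at a time. Three facts follow from the code.

- **F1** Passages of one port visit disjoint ranges of epochs, by Lines 1 and 9. So for each $e$ and $p$, at most one bit $\mathit{link}[e,p,\cdot,\cdot]$ is set. It says *member* exactly if port $p$ has a member of $e$.
- **F2** When a passage visits $e$, all earlier epochs are sealed, by Lines 4, 7 and 9. Only members seal an epoch, so $m$ passages visit at most $m$ epochs.
- **F3** When $\mathit{seal}[e]$ is first set, the members of $e$ are fixed and have set their *shut* bits for $e$. Every call Publish$(e,\cdot,\cdot)$ starts later.

**Proof of Lemma 1.** (a) If $j=0$, the arc is empty. If $j>0$, the test $\mathit{shut}[e,p,j]=0$ succeeded, so the arc contains no member by F3.

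If $j=\Delta-1$, port $p-j-1$ is $p$ itself. Otherwise the caller has found $\mathit{seen}[e,p,j+1]$ set. Some port in $\mathrm{arc}(p,j+1)$ set this bit after visiting $e$. That port is not in $\mathrm{arc}(p,j)$, since it would have set $\mathit{shut}[e,p,j]$ first. Hence it is $p-j-1$.

(b) By (a), each link moves between 1 and $\Delta$ positions down the cycle and jumps over no member. Since $p$ is a member, the chain returns to $p$ after exactly one turn and meets every member. By F1, exactly the members are added to $M$. ∎

**Proof of Theorem 1.**

*K1.* A passage *holds* its node from the end of Acquire until it sets its *done* bit. By Lemma 1 and Line 12, it starts holding only after all members of its epoch with smaller ports have stopped. So $\mathit{over}[e]$ is set only after all members of $e$ have stopped. By Line 7, it is also set after $\mathit{over}[e-1]$. Passages therefore hold the node one at a time, ordered by epoch and port.

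A thread holds a child node throughout its passage of the parent. By bottom-up induction, every port is thus used by one thread at a time. At the root, this gives K1.

*K3.* Lines 1 and 4 are loads, and Line 11 is covered by F1. In Line 15, a *seen* bit is set only after the corresponding *shut* bit. All other waits have one test.

*K2.* Suppose that some thread is active and all active threads are blocked. Choose a node closest to the root at which some thread waits. Nobody holds it, since a holder would be waiting at an ancestor. Every begun passage of this node is therefore complete or waiting, and is past Line 5. So every set *shut* bit has its *seen* bit set, and nobody waits in Line 15. Only Lines 7, 11 and 12 remain.

Let $e$ be the least epoch with a waiting member. If $e>1$, epoch $e-1$ has members by F2, and all are complete. Thus $\mathit{over}[e-1]=1$ in every case. So no member of $e$ waits in Line 7, and all have published their links.

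Since a member of $e$ is waiting, $\mathit{over}[e]=0$, and hence $\mathit{seal}[e+1]=0$. Every ghost of $e$ is therefore a member of $e+1$ and has published its link for $e$ in Line 6. By Lemma 1(a), no member of $e$ waits in Line 11. The waiting member of $e$ with the smallest port must then wait in Line 12 for a completed passage, a contradiction.

*Steps.* Consider a node with $m$ passages. By F1 and F2, there are at most $\Delta m$ visits to epochs. Each costs $O(\Delta^2)$ steps in Lines 3–5. The other lines cost $O(\Delta)$ per passage. Each level has at most $n$ passages, so an execution has $O(dn\Delta^3)=O(dn\cdot n^{3/d})$ steps. In particular, it is finite. By F2, $n$ epochs suffice, so the program is finite too.

*Transactions.* By Section 3.1, the *shut* stores and all tests of bits for 1 are right movers. The stores to *seen*, *link*, *done* and *over* are left movers. Each of the six blocks

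$$\text{Line 1},\quad\text{Lines 2–5},\quad\text{Line 6},\quad\text{Line 7},\quad\text{Line 8},\quad\text{Line 9}$$

therefore consists of right movers, at most one arbitrary step, and left movers. The initial local action and Lines 10–12 contain only right movers and join the following block. A final block contains $\mathit{cs}$ and all releases.

The bottom level omits two blocks, leaving $6d-1$. A transaction that starts in a block reaches at least the end of that block. So each block contains the start of at most one transaction. ∎

### A.2 Races

**Proof of Lemma 2.** Let $w$ be a rival. If $\sigma w\alpha$ exists, $r$ holds $v$ there. If $\sigma\alpha w$ exists, $r$ holds another value there. So $\sigma\alpha w=\sigma w\alpha$ fails. This refutes moving left, and it refutes moving right if $w$ is executable from $\sigma\alpha$. ∎

**Proof of Lemma 3.** Let $\alpha$ and $\beta$ belong to different threads. We use three observations.

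(i) *If $\beta$ moves left at $\sigma$ and $\sigma\alpha$ exists, then $\beta$ moves left at $\sigma\alpha$. If $\beta$ moves right at $\sigma$ and $\sigma\beta\alpha$ exists, then $\beta$ moves right at $\sigma\alpha$.* Apply Definition 2 to the remote paths $\alpha$ and $\alpha w$.

(ii) *If $\beta$ moves right at $\sigma$ and $\alpha$ is a race at $\sigma\beta$, then $\alpha$ is a race at $\sigma$.* Prefix the rival with $\beta$ and use $\sigma\alpha\beta=\sigma\beta\alpha$. Also, if $\alpha$ is enabled but does not move right at $\sigma\beta$, then by (i) it does not move right at $\sigma$.

(iii) *If $\beta$ moves left at $\sigma$ and $\alpha$ is contested, or a race, at $\sigma$, then it remains so at $\sigma\beta$.* We have $\sigma\alpha\beta=\sigma\beta\alpha$, and $\beta$ also moves left at $\sigma\alpha$. Let $w$ be the rival. If $w$ avoids the thread of $\beta$, it remains executable after $\beta$.

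Otherwise, the first action of that thread in $w$ is $\beta$, by K3 and because $\beta$ stays enabled. Write $w=w_1\beta w_2$. Then $w_1w_2$ is executable after $\beta$. Moreover, $w_2$ is nonempty, since actions carrying different values on $r$ cannot satisfy $\sigma\alpha\beta=\sigma\beta\alpha$. So $w_1w_2$ is a rival. For a race, both cases apply from $\sigma\alpha$ as well.

We now turn the execution into an RTS path, one transaction at a time.

*Races.* Suppose that the unprocessed part contains a race. Let $\alpha$, of thread $k$, be its first step that does not move right. Move the earlier steps of other threads in this part to just after $\alpha$, starting with the last. They keep moving right by (i), and none was a race. By (ii), no race is lost, and $\alpha$ still does not move right.

The transaction of $k$ now starts at the front and commits no later than $\alpha$. Each step of its post-phase moves left. By K3 and completeness, it is also the next step of $k$ in the execution, so it can be pulled to its place. It was not a race by (i), and the steps it passes keep their races by (iii).

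Repeat until no race is unprocessed. By Lemma 2, only the commit of a transaction can be a race. So we have produced at least $T$ transactions.

*Exposed steps.* Without right movers, take the first unprocessed step as the commit, and pull its post-phase forward as above. By (i), a pulled step $\beta$ moves left in every state since its thread's previous step, so it was not exposed. Pulling it replaces each state $\rho$ that it passes by $\rho\beta$. By (iii), all exposed steps stay exposed. In the resulting RTS path, only the first step of a transaction can be exposed, by Lemma 2. ∎

### A.3 The encoding

Rules S3 and S4 give two properties.

- **P1** If $k$ effectively stores $v$ to $r$ in round $\tau$, then its seniors' stores to $r$ in rounds $\ge\tau$ carry $v$. So do their tests of $r$ in rounds $>\tau$.
- **P2** The most senior thread that stores to $r$ in a round does so effectively.

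**Proof of Lemma 4.** Consider either the whole schedule, or a cut followed by the remaining steps of the seniors of $k$. We show that every retained test succeeds.

By P2, each hidden store is followed in its round by an effective store to the same register, made by the most senior thread storing there. If the hidden store is retained, so is this effective one. This is clear when both lie on the same side of the cut. If the cut separates them, then $k$ has a hidden store on that register in that round. The effective store then belongs to a senior of $k$.

Now take a retained test $r=v$ of a thread $j$. All earlier steps of $j$ and its seniors are retained. The last retained store to $r$ before the test, if any, is effective. If a junior of $j$ made it, it carries $v$ by P1. Otherwise $r$ holds the last value in the history for $j$, which is $v$ because the test is trusted.

For completeness, argue by induction along $\pi$. The argument above also applies to any initial rounds of the schedule of $k$ and its seniors alone. Once the seniors have finished, every enabled test of $k$ is trusted and no store is delayed. By K2, thread $k$ continues until it finishes, which happens because executions are finite.

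Finally, suppose that $k$ takes $\mathit{cs}$ in round $\tau$ and a senior $j$ does so in a round $\ge\tau$. Cut before round $\tau$ and run the seniors of $k$ until $j$ is about to take $\mathit{cs}$. This violates K1. ∎

**Proof of Lemma 5.** Call $r$ *reserved* in round $\tau$ if some effective store to $r$ has $\tau_0\le\tau$ and is taken after round $\tau$.

*Claim: no store to $r$ is taken in a round in which $r$ is reserved.* Let $k$ be delaying $r:=v$ in round $\tau$, because a senior $j$ later tests $r=u$ with $u\ne v$. By P2, it suffices to exclude an effective store to $r$ in round $\tau$ by some thread $m$.

If $m$ is a junior of $k$, then P1 makes both $u$ and $v$ equal to its value, which is impossible. So $m$ is a senior of $k$. Since the store of $k$ is not hidden, all stores to $r$ by its seniors from round $\tau$ on carry $v$. If $m$ is a junior of $j$, then P1 gives $u=v$. Otherwise, the history for $j$ ends in $v$ at the time of its test, so that test is not trusted. This proves the claim.

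*Labels.* Label hidden stores $\mathsf H$. Next, consider each maximal interval $[\tau_1,\tau_2]$ of rounds in which a register $r$ is reserved.

A store that reserves $r$ in round $\tau_1$ has $\tau_0=\tau_1$, by maximality. Label one such store $\mathsf W$. A store that reserves $r$ in round $\tau_2$ is taken in round $\tau_2+1$. By S4, a senior tests $r$ for another value in exactly that round. Label one such test $\mathsf X$. All other steps get the label 0.

*(a).* Each interval contributes its own $\mathsf W$ and its own $\mathsf X$. An $\mathsf X$ test is a race, with the delayed store as its rival.

For a hidden store of $k$, take the remaining steps of its seniors, up to their first store of another value to the same register. That store comes later by S3 and the order within a round. By Lemma 4, this path is executable both before and after the hidden store, which is therefore a race.

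*(b).* For $\mathsf X$, the delayed store is already enabled at the start of the round. For $\mathsf H$ and $\mathsf W$, cut before round $\tau_0$. By Lemma 4, the seniors can run on to the access with another value that S3 or S4 provides.

*(c).* Suppose that the decoder knows all rounds before $\tau$ and the labels reported in them. It knows the current state, since effective stores to one register in one round agree by P1. Local steps follow from S1.

To find the test of a thread $k$, the decoder evaluates the trust condition on the history of *all* effective stores. It can do so by Lemma 4: a thread $j$ that has taken $\mathit{cs}$ is a senior of $k\ne j$ exactly if $k$ did not take $\mathit{cs}$ earlier.

Every test that passes this check is trusted, since deleting the juniors' stores leaves its witness in the suffix. Conversely, if $k$ takes the test $r=v$ in round $\tau$, all earlier effective stores of its juniors to $r$ carry $v$, by P1. So that test passes. Hence $k$ takes the first passing test, and takes none if no test passes.

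The decoder now knows all steps reported in round $\tau$ and reads their labels. A register $r$ is reserved in round $\tau$ exactly if

- a $\mathsf W$ store to $r$ is reported in this round, or
- $r$ was reserved in round $\tau-1$ and no $\mathsf X$ test of $r$ is reported in this round.

By the claim, the pending effective stores to $r$ are taken exactly when $r$ is not reserved.

A pending hidden store $r:=v$ of $k$ is taken exactly when some effective store to $r$ is taken. One direction is P2. For the other, let $m$ store effectively to $r$ in round $\tau$. If $m$ is a senior of $k$, then S3 applies. If $m$ were a junior, P1 would force its value on the store of $k$ and on the senior's store of another value. Both lie in rounds $\ge\tau$, so this is impossible.

This determines round $\tau$. The decoder stops when all threads have finished, and reads $\pi$ off the $\mathit{cs}$ steps. ∎

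**Proof of Theorem 2.** By Lemma 3, each $E_\pi$ has at most $nt$ races. By Lemma 5(a), its word has at most $2nt$ nonzero labels. Pad the words with zeros to length $N=\lfloor ns\rfloor$. They remain distinct by Lemma 5(c).

Put $x=2t/(3s)\le1$, and give a word with $i$ nonzero labels the weight $x^i$. All words of length $N$ together weigh $(1+3x)^N\le\mathrm e^{2nt}$. Each of our $n!$ words weighs at least $x^{2nt}$. Therefore

$$(n/\mathrm e)^n\ \le\ n!\ \le\ \Bigl(\frac{3\mathrm e\,s}{2t}\Bigr)^{2nt}.$$

Since $t\ge1$, this gives $s\ge\frac{2}{3\mathrm e^{3/2}}\,t\,n^{1/(2t)}\ge\frac17\,t\,n^{1/(2t)}$. ∎

**Proof of Theorem 3.** Let $T$ be the largest number of transactions on an RTS path. Delete the labels of all steps that are not contested at the start of their reporting round. By Lemma 5, these labels are 0, and the decoder can recognize the steps and restore them.

Every remaining label belongs to an exposed step. By Lemma 3, at most $T$ labels remain. Padding to length $T$ gives $n!$ distinct words over four letters, so $4^T\ge n!$. ∎

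**Proof of Corollary 1.** For the upper bound, apply Theorem 1 with $d=\lfloor(t+1)/6\rfloor\ge t/10$. Its block argument remains valid when further movers are declared.

For the lower bound, apply Theorem 2 if $t\le s$. Otherwise the lock also has $s$ transactions, and Theorem 2 gives $n^{1/(2s)}\le7$. Then $s\ge(\log n)/6\ge t/6$ and $n^{1/(2t)}\le7$, so $s\ge t\,n^{1/(2t)}/42$. ∎
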